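# Splitting: A Sauer–Shelah Theory for Two Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two hypothesis classes $S$ and $B$ can both be very complex and still have small *mutual VC dimension*, the parameter that Hu and Peale showed to govern comparative learning. In their first example the domain splits into two parts, with $S$ constant on one and $B$ constant on the other. We ask whether this is essentially the only way for the mutual VC dimension to be small.

We show that it is, up to a short conversation. Suppose that the mutual VC dimension is $d$, Alice holds $s\in S$, and Bob holds $b\in B$. Under any distribution, a deterministic exchange of $O(d\log^2(1/\varepsilon))$ bits determines a partition of the domain, the labels of $s$ on one part, and the labels of $b$ on the other, up to error $\varepsilon$. On $n$ points, $O(d\log^2(2n/d))$ bits give no error. Both bounds are optimal for every $d$, even for total classes. Consequently, the mutual VC dimension characterizes the communication needed to estimate the disagreement between two hypotheses. Our results generalize both Yannakakis's protocol for clique versus independent set and the optimal covering theorem for partial concept classes.

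## 1 Introduction

VC theory describes what a learnable class looks like. By the Sauer–Shelah lemma, a class of small VC dimension has few behaviors on any finite set. By Haussler's covering lemma [Hau95], it is close to a short list of functions under any distribution. In both cases, a few bits describe a hypothesis.

Hu and Peale [HP23] introduced *comparative learning*, in which labels come from a source class $S$ and the learner competes with a benchmark class $B$. They characterized its sample complexity by the mutual VC dimension $\mathsf{VC}(S,B)$, the largest size of a set shattered by both classes. Neither class need be small. In their opening example, $X=X_1\cup X_2$, every source equals $1$ on $X_1$, every benchmark equals $1$ on $X_2$, and all other labels are free. At each point we know the label of one hypothesis, and we know which one. We call this a *split*.

Our work starts from the structural question suggested by this example.

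> *Is every pair of classes with small mutual VC dimension made of a few splits?*

We answer it affirmatively and determine how many splits are needed. Moreover, two players who each see only one hypothesis can find the right split.

### 1.1 Splits and Interaction

For binary linear codes, the shattered sets form a matroid. Edmonds's matroid intersection theorem [Edm70] then gives a partition with
$$\mathsf{VC}(S,B)=\mathsf{VC}(S|_{X_1})+\mathsf{VC}(B|_{X_2}).$$
Revealing $s$ on $X_1$ and $b$ on $X_2$ takes $\mathsf{VC}(S,B)$ bits.

In general, no fixed partition works. Let $X$ be a $K\times K$ grid. Let $S$ consist of the sets contained in one row, and $B$ of the sets with at most one point per row. Then $\mathsf{VC}(S,B)=1$. However, either $X_1$ contains a row or $X_2$ meets every row, so one of the two restricted dimensions is $K$. The partition must depend on the hypotheses.

The *agreement class* of [HP23], which records the labels on which $s$ and $b$ agree, does not supply a partition either. A cover of that class gives a function $f$ with $f(x)\in\{s(x),b(x)\}$ at most points, but does not say which hypothesis $f$ matches. Furthermore, neither player knows the agreement hypothesis.

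### 1.2 Evaluating a Benchmark

Once a split is known, the disagreement between $s$ and $b$ is the sum of a number known to Alice and a number known to Bob. Splitting therefore lets them evaluate $b$ against $s$ without exchanging hypotheses.

Hu and Peale bound the covering number of $S$ in the pseudometric $\sup_{b\in B}|\mathbb E[(s-s')b]|$. This amounts to a one-message evaluation protocol with $\widetilde O(d/\varepsilon^4)$ bits. Such covers must be exponentially large in $1/\varepsilon$. Take $n=\lfloor1/\varepsilon\rfloor$ equally likely points, let $S=\{-1,1\}^n$, and let $B$ contain the hypotheses with at most one label $1$. Then $\mathsf{VC}(S,B)=1$, but distinct sources are at distance at least $2/n$. We show that interaction restores a polylogarithmic dependence on $1/\varepsilon$.

### 1.3 Our Contributions

Throughout, $d\ge1$ is an integer upper bound on $\mathsf{VC}(S,B)$.

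**Predictability.** For every finitely supported distribution, one of the two classes can be learned online with $O(d)$ mistakes by a learner that always commits to labels on a constant fraction of the probability mass (Theorem 3.1). All our upper bounds follow from this dichotomy.

**Exact Splitting.** On $n$ points, a split can be found with $O(d\log^2(2n/d))$ bits. With only $r$ messages, $O(rd(n/d)^{1/r}\log(2n/d))$ bits suffice (Theorem 4.1). This also gives shallow separating formulas and small extended formulations (Corollary 4.3).

**Splitting under a Distribution.** On any domain, $O(d\log^2(1/\varepsilon))$ bits give a split with error $\varepsilon$ (Theorem 5.1). Both splitting theorems hold for partial classes. For real-valued classes, we estimate correlations with $O(d\log^3(1/\varepsilon))$ bits, where $d$ now bounds the mutual fat-shattering dimension at scale $\varepsilon/4$ (Theorem 5.3).

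**Lower Bounds.** For every pair of total classes, estimating the disagreement within $1/10$ takes $\Omega(\mathsf{VC}(S,B))$ bits under some distribution, matching our upper bound (Theorem 6.1). Both squared logarithms are necessary for every $d$, along an infinite sequence of values of $n/d$ and $\varepsilon$ (Theorem 6.2). The exponent $1/r$ is optimal as well (Theorem 6.6).

### 1.4 Related Work

Alon, Hanneke, Holzman and Moran [AHHM21] showed that a partial class of VC dimension $d$ on $n$ points can be completed using $2^{O(d\log^2n)}$ total functions. Alon, Hanneke, Moran and Waknine [AHMW26] proved that $2^{O(d\log^2(1/\varepsilon))}$ functions suffice for error $\varepsilon$, and that this is optimal. These upper bounds are the case $S=B$, $s=b$ of our theorems. We follow [AHMW26] in rounding a fractional cover in Section 5, and in using fractional covers to take products in Section 6.

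For families closed under taking subsets, $\mathsf{VC}(S,B)=\max|s\cap b|$. This is the setting of Yannakakis's protocol for clique versus independent set [Yan91] and of its extensions to few witnesses [KNSW94, GT03]. Gavinsky [Gav23] treats families with few possible intersections. These results do not apply to general pairs: in the opening example of [HP23], the intersection takes all $2^n$ values although the mutual VC dimension is zero. Our tight lower bound builds on that of Pabbaraju [Pab26] for clique versus independent set, which completes a line of work including [Göö15, BBGJK21].

The probability of shattering a random sample was used as a potential by Hanneke [Han12] and by Goel, Hanneke, Moran and Shetty [GHMS23]. The inequality in Lemma 3.3(b) is the usual step in the proof of the Sauer–Shelah lemma, and it also underlies [AHHM21]. We couple the potentials of two classes through Harris's inequality. The encoding in Lemma 4.2 is the fingerprint method of Kleitman and Winston [KW82].

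Other connections between VC dimension and communication [KNR99, KLMY19, HJLOS26] concern a single class of bounded dimension.

### 1.5 Paper Organization

Section 2 gives definitions and Section 3 proves the dichotomy. Sections 4 and 5 construct the protocols. Section 6 proves the lower bounds, and the appendix contains a rounding lemma.

## 2 Preliminaries

A *hypothesis* is a function $h:X\to\{-1,1,*\}$. It is *total* if it never takes the value $*$, in which case we also identify it with the set $h^{-1}(1)$. The classes $S$ and $B$ are nonempty. As in [HP23], all distributions are discrete. We write $\log$ for the base-2 logarithm.

### 2.1 Shattering

A class $V$ *shatters* a sequence $(x_1,\dots,x_m)$ if every $\xi\in\{-1,1\}^m$ equals $(h(x_1),\dots,h(x_m))$ for some $h\in V$. A shattered sequence has no repeated points, and every nonempty class shatters the empty sequence. The mutual VC dimension $\mathsf{VC}(S,B)$ is the supremum of the lengths of sequences shattered by both classes. We write $V_{x,y}=\{h\in V:h(x)=y\}$.

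### 2.2 Splits and Protocols

A *guess* is a function $g:X\to\{-1,0,1\}$, with support $\operatorname{supp}g=\{x:g(x)\neq0\}$. Its *mistakes* on $h$ are
$$M(h,g)=\{x\in\operatorname{supp}g:h(x)=-g(x)\}.$$
An undefined label is never a mistake.

**Definition 2.1 (Split).** A *split* is a pair of guesses $(g_S,g_B)$ whose supports partition $X$. Its mistake set on $(s,b)$ is $M(s,g_S)\cup M(b,g_B)$. It *fits* $(s,b)$ if this set is empty.

In a protocol, Alice holds $s\in S$ and Bob holds $b\in B$. The classes and the distribution $\mu$, if there is one, are public. Protocols are deterministic and computationally unrestricted. Their cost is the worst-case number of bits sent. The inputs producing a given transcript form a rectangle $S'\times B'$.

**Definition 2.2 (Splitting and evaluation).** A protocol *splits exactly* if its transcript always determines a split that fits the input. It *$\varepsilon$-splits* if the transcript determines a split whose mistake set has $\mu$-measure at most $\varepsilon$. For total classes, it *$\varepsilon$-evaluates* if the transcript determines $\mu(s\ne b)$ within $\varepsilon$.

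**Claim 2.1.** *If $s,b$ are total and a split has mistake set of measure at most $\varepsilon$, then*
$$\big|\mu(s\ne b)-\mu(M(s,g_B))-\mu(M(b,g_S))\big|\le\varepsilon.$$
*Hence an $(\varepsilon/2)$-splitting protocol yields an $\varepsilon$-evaluation protocol with $O(\log(1/\varepsilon))$ further bits.*

*Proof.* Outside the mistake set, $s=g_S$ on $\operatorname{supp}g_S$ and $b=g_B$ on $\operatorname{supp}g_B$. There, $\{s\neq b\}$ coincides with the disjoint union of $M(s,g_B)$ and $M(b,g_S)$. Alice knows the first set and Bob knows the second. Each announces its measure within $\varepsilon/4$. ∎

## 3 One of the Two Classes Is Predictable

We consider an online learner that may abstain on much of the domain. It publishes a guess, and an adversary who knows the target points to a mistake.

**Definition 3.1 (Predictable class).** Let $\nu$ be a finitely supported distribution. A class $H$ is *$(\nu,k)$-predictable* if each nonempty $V\subseteq H$ can be assigned a guess $g_V$ so that the following hold.

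1. We have $\operatorname{supp}g_V\subseteq\operatorname{supp}\nu$ and $\nu(\operatorname{supp}g_V)\ge1/7$.
2. For all $x_1,\dots,x_{k+1}\in X$, the classes
$$V_0=H,\qquad V_i=\{h\in V_{i-1}:x_i\in M(h,g_{V_{i-1}})\}\tag{1}$$
satisfy $V_{k+1}=\emptyset$. Here $V_i=\emptyset$ whenever $V_{i-1}=\emptyset$.

**Theorem 3.1.** *If $\mathsf{VC}(S,B)\le d$, then for every finitely supported $\nu$, at least one of $S$ and $B$ is $(\nu,70d)$-predictable.*

For $t\ge0$, let $T_t$ be a sequence of independent draws from $\nu$ whose length is Poisson with mean $t$. Define
$$u_V(t)=\Pr[V\text{ shatters }T_t],\qquad u_V^x(t)=\Pr[V\text{ shatters }(x,T_t)].$$
We use two lemmas.

**Lemma 3.2.** *If $\mathsf{VC}(S,B)\le d$, then $u_S(t)\,u_B(t)\le4^de^{-3t/4}$.*

**Lemma 3.3.** *For every class $V$, the function $u_V$ is differentiable, and*

*(a) $u_V'(t)=\mathbb E_{x\sim\nu}[u_V^x(t)]-u_V(t)$;*

*(b) $u_{V_{x,1}}(t)+u_{V_{x,-1}}(t)\le u_V(t)+u_V^x(t)$ for every $x$.*

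We deduce the theorem first.

*Proof of Theorem 3.1.* Define the potential
$$\Psi(V)=\min_{0\le t\le6d}e^{t/4}u_V(t).$$
By Lemma 3.2, $u_S(6d)u_B(6d)\le4^de^{-9d/2}<e^{-3d}$. Thus some $H\in\{S,B\}$ has $u_H(6d)<e^{-3d/2}$, and so $\Psi(H)<1$.

A nonempty $V\subseteq H$ shatters the empty sequence, so $u_V(t)\ge e^{-t}$. Therefore
$$e^{-9d/2}\le\Psi(V)\le\Psi(H)<1.\tag{2}$$

Fix such a $V$ and a minimizer $t$ in the definition of $\Psi(V)$. Since $u_V(0)=1$, we have $t>0$. The derivative of $e^{t/4}u_V(t)$ is therefore nonpositive at $t$, even if $t=6d$. By Lemma 3.3(a),
$$\mathbb E_{x\sim\nu}[u_V^x(t)]\le\tfrac34u_V(t).$$
By Markov's inequality, the set
$$A=\{x\in\operatorname{supp}\nu:u_V^x(t)\le\tfrac78u_V(t)\}$$
has measure at least $1/7$. For each $x\in A$, Lemma 3.3(b) gives a label $y(x)$ with
$$u_{V_{x,y(x)}}(t)\le\tfrac{15}{16}u_V(t).$$
Set $g_V=-y$ on $A$ and $g_V=0$ elsewhere.

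If $V_i\neq\emptyset$ in (1), then $\Psi(V_i)\le\frac{15}{16}\Psi(V_{i-1})$. By (2), a nonempty $V_i$ must have $i\le 4.5d/\ln(16/15)<70d$. ∎

*Proof of Lemma 3.2.* The numbers of occurrences of the points of $\operatorname{supp}\nu$ in $T_t$ are independent Poisson variables. Being shattered by a given class is a decreasing event in these variables. Harris's inequality [Har60] states that decreasing events of independent variables are positively correlated. So $u_S(t)u_B(t)$ is at most the probability that both classes shatter $T_t$.

In that event, the length $N$ of $T_t$ is at most $d$. Finally,
$$\Pr[N\le d]\le4^d\,\mathbb E[4^{-N}]=4^de^{-3t/4}.\qquad∎$$

*Proof of Lemma 3.3.* Let $p_m$ be the probability that $V$ shatters $m$ independent draws. Then
$$u_V(t)=e^{-t}\sum_{m\ge0}\frac{t^m}{m!}p_m,\qquad \mathbb E_x[u_V^x(t)]=e^{-t}\sum_{m\ge0}\frac{t^m}{m!}p_{m+1}.$$
Differentiating the first series gives (a).

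If either of $V_{x,1}$ and $V_{x,-1}$ shatters $T$, then $V$ shatters $T$. If both do, then $V$ also shatters $(x,T)$. Taking expectations of the indicators gives (b). ∎

## 4 Communication Complexity of Exact Splitting

**Theorem 4.1.** *Let $|X|=n$ and $\mathsf{VC}(S,B)\le d\le n$. For every integer $r\ge1$, there is an exact splitting protocol with $r$ messages, the first sent by Alice, of cost*
$$O\big(rd\,(n/d)^{1/r}\log(2n/d)\big).$$
*In particular, $r=\lceil\log(2n/d)\rceil$ gives cost $O(d\log^2(2n/d))$.*

The protocol repeats the step provided by the following lemma.

**Lemma 4.2.** *For every nonempty $L\subseteq X$, there are a class $H_L\in\{S,B\}$ and a family $\mathcal G_L$ of $2^{O(d\log(2n/d))}$ guesses with these properties. The support of each guess is a subset of $L$ of size at least $|L|/7$. For each $h\in H_L$, some guess in $\mathcal G_L$ has no mistakes on $h$.*

For each $L$, fix a player whose class is $H_L$, and say that this player *owns* $L$. Put $K=(n/d)^{1/r}$ and $n_j=n/K^j$.

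> **Algorithm 1: Exact splitting with $r$ messages.**
>
> 1. Set $U=X$ and $g_S=g_B=0$.
> 2. For $j=1,\dots,r$, the speaker is Alice if $j$ is odd and Bob otherwise. While the speaker owns a subset of $U$ of size at least $n_j$, make the following *move*:
>    - Take a largest such subset $L$, breaking ties by a fixed rule.
>    - The speaker names a guess $g\in\mathcal G_L$ with no mistakes on the speaker's hypothesis.
>    - Add $g$ to the speaker's guess and remove $\operatorname{supp}g$ from $U$.
> 3. The last speaker extends their guess to the rest of $U$ by sending their labels there, with $1$ in place of $*$.

*Proof of Theorem 4.1.* The transcript determines $U$ at all times, and the final split fits the input. It remains to count bits.

After message $j-1$, where $j\ge2$, every subset of $U$ of size at least $n_{j-1}$ is owned by the speaker of message $j$. Call a move in message $j$ *early* if $j\ge2$ and $|U|\ge n_{j-1}$ before the move. An early move has $L=U$, so it multiplies $|U|$ by at most $6/7$. Since $n_{j-1}\ge d$, there are $O(\log(2n/d))$ early moves in total.

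Every other move in message $j$ starts with $|U|\le n_{j-1}$ and removes at least $n_j/7$ points. There are at most $7K$ such moves per message. As $\log(n/d)=r\log K$, the total number of moves is $O(rK)$. Each costs $O(d\log(2n/d))$ bits.

At Step 3 we have $|U|\le n_{r-1}=dK$. This is immediate for $r=1$. For $r\geq2$, a larger $U$ would be owned by the last speaker, who would make another move. ∎

*Proof of Lemma 4.2.* Apply Theorem 3.1 to the uniform distribution on $L$, and let $H_L$ be the predictable class. Fix an order on $X$.

Given $h\in H_L$, start with $V=H_L$. While $M(h,g_V)\ne\emptyset$, record the pair $(x,h(x))$ for the least $x\in M(h,g_V)$, and replace $V$ by $V_{x,h(x)}$. Since $h$ stays in $V$, the process stops after at most $70d$ steps. Let $\mathcal G_L$ consist of the final guesses.

The unordered record determines the final guess. Indeed, run the process on the hypothesis that has the recorded labels and is undefined elsewhere. At each step its mistakes are a subset of those of $h$ and include the least one, so it takes the same steps. Hence
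$$|\mathcal G_L|\le\sum_{j\le70d}\binom{2n}{j}=2^{O(d\log(2n/d))}.\qquad∎$$

The theorem has two consequences outside learning. The second extends Yannakakis's bound for stable set polytopes of perfect graphs.

**Corollary 4.3.** *Let $S,B\subseteq\{0,1\}^n$, viewed as families of sets, have mutual VC dimension at most $d\le n$. Put $D=d\log^2(2n/d)$.*

*(a) If $S\cap B=\emptyset$, then some De Morgan formula of depth $O(D)$ is true on $S$ and false on $B$.*

*(b) If $\operatorname{conv}(S)=\{z\in[0,1]^n:\langle b,z\rangle\le c_b\text{ for all }b\in B\}$ for some numbers $c_b$, then $\operatorname{conv}(S)$ has extension complexity $2^{O(D)}$.*

*Proof.* Note that $\log(2n)\le D$. After exact splitting, each coordinate with $s_x\neq b_x$ is recognized by one of the players, who can announce it. By [KW90], a protocol of cost $c$ for finding such a coordinate gives a separating formula of depth $c$. This proves (a).

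For (b), we may take $c_b=\max_{s\in S}\langle b,s\rangle\in\{0,\dots,n\}$. After splitting, the players compute $c_b-\langle b,s\rangle$ with $O(\log 2n)$ more bits. Including the $2n$ box constraints, the slack matrix thus has nonnegative rank $2^{O(D)}$. This bounds the extension complexity [Yan91]. ∎

For total classes and $z\ne0$, the matrix $(z^{|s\triangle b|})_{s\in S,b\in B}$ has rank one on each rectangle of an exact splitting protocol. Its rank is therefore $2^{O(d\log^2(2n/d))}$.

**Open Question 4.1.** Is the rank of this matrix always $n^{O(d)}$?

## 5 Splitting under a Distribution

We now remove the dependence on the size of the domain.

**Theorem 5.1.** *Let $\mathsf{VC}(S,B)\le d$. For every distribution $\mu$ and every $\varepsilon\in(0,1/2)$, there is an $\varepsilon$-splitting protocol of cost $O(d\log^2(1/\varepsilon))$. For total classes, the same bound holds for $\varepsilon$-evaluation.*

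### 5.1 Binary Classes

Naming even one mistake may now be too expensive, so we replace Lemma 4.2 by an approximate version.

**Lemma 5.2.** *Let $H$ be $(\nu,k)$-predictable, with $k\ge1$, and let $\tau\in(0,1/2)$. There is a family $\mathcal G$ of $(1/\tau)^{O(k)}$ guesses of the form $g_V$ such that every $h\in H$ has $\nu(M(h,g))\le\tau$ for some $g\in\mathcal G$.*

*Proof of Theorem 5.1.* Start with a finite set $U$ of measure at least $1-\varepsilon/3$, and put $\tau=\varepsilon/21$. While $\mu(U)>\varepsilon/3$, apply Theorem 3.1 and Lemma 5.2 to $\nu=\mu(\cdot\mid U)$. The player with the predictable class names a guess whose mistakes have $\nu$-measure at most $\tau$. Add it to that player's guess and remove its support from $U$. At the end, set $g_S=1$ on all unassigned points.

After $j$ steps, $\mu(U)\le(6/7)^j$. So there are $O(\log(1/\varepsilon))$ steps, each costing $O(d\log(1/\varepsilon))$ bits. The mistakes of the named guesses have total measure at most $\tau\sum_{j\ge0}(6/7)^j=\varepsilon/3$. The unassigned points have measure at most $2\varepsilon/3$. The statement about evaluation follows from Claim 2.1. ∎

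*Proof of Lemma 5.2.* Put $\rho=(\tau/8)^2$, and call $g$ *good* for $h$ if $\nu(M(h,g))\le\rho$. We first build one random guess that has a reasonable chance of being good for any given $h$.

Draw $x_1,\dots,x_k$ independently from $\nu$ and form the classes (1). Choose $j$ uniformly from $\{0,\dots,k\}$. Output $g_{V_j}$, or $g_H$ if $V_j$ is empty.

Fix $h\in H$. Let $a_i$ be the probability that $h\in V_i$ and $g_{V_i}$ is good for $h$. Let $c_i$ be the probability that $h\in V_i$ and $g_{V_i}$ is not good for $h$. Then
$$a_0+c_0=1,\qquad a_{i+1}+c_{i+1}\ge\rho c_i,\qquad c_k=0.$$
The inequality holds because a fresh point is a mistake of a guess that is not good with probability more than $\rho$. The last equality holds by predictability. By induction, $a_0+\dots+a_i+c_i\ge\rho^i$. The output is therefore good for $h$ with probability at least $\lambda=\rho^k/(k+1)$.

Now give $\Omega=\operatorname{supp}\nu\times\{-1,1\}$ the probability measure $\omega(x,y)=\nu(x)/2$. Define subsets of $\Omega$ by
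$$A_h=\{(x,y):h(x)=y\},\qquad G_g=\{(x,y):g(x)=-y\}.$$
Then $\omega(A_h\cap G_g)=\nu(M(h,g))/2$. Lemma A.1 gives $O(\lambda^{-2}\rho^{-3})=(1/\tau)^{O(k)}$ guesses such that each $h$ has $\nu(M(h,g))\le8\sqrt\rho=\tau$ for one of them. ∎

### 5.2 Real-Valued Classes

For $h:X\to[-1,1]$, a reference function $r:X\to\mathbb R$ and a margin $\eta$, let $h_\eta^{(r)}(x)$ be $1$ if $h(x)>r(x)+\eta$, be $-1$ if $h(x)<r(x)-\eta$, and be $*$ otherwise. Apply this notation to classes elementwise. The mutual fat-shattering dimension of [HP23] is
$$\mathsf{fat}_\eta(S,B)=\sup_{r_1,r_2}\mathsf{VC}\big(S_\eta^{(r_1)},B_\eta^{(r_2)}\big).$$

**Theorem 5.3.** *Let $S,B\subseteq[-1,1]^X$, $\varepsilon\in(0,1/2)$ and $\mathsf{fat}_{\varepsilon/4}(S,B)\le d$. For every $\mu$, a protocol of cost $O(d\log^3(1/\varepsilon))$ determines $\mathbb E_\mu[sb]$ within $\varepsilon$.*

*Proof.* Put $\eta=\varepsilon/4$. The players maintain public intervals $I_x$ and $J_x$, initially $[-1,1]$, with midpoints $r_1(x)$ and $r_2(x)$. In each stage they $\delta$-split $(S_\eta^{(r_1)},B_\eta^{(r_2)})$ on the input $(s_\eta^{(r_1)},b_\eta^{(r_2)})$.

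If $g_S(x)=1$, they intersect $I_x$ with $[r_1(x)-\eta,\infty)$. If $g_S(x)=-1$, they intersect it with $(-\infty,r_1(x)+\eta]$. They update $J_x$ from $g_B$ in the same way. Outside the mistake sets, $s(x)\in I_x$ and $b(x)\in J_x$ throughout.

Every stage updates one of the two intervals at each point. An updated interval of length $\ell\ge4\eta$ shrinks to length $\ell/2+\eta\le3\ell/4$. After $R=O(\log(1/\varepsilon))$ stages, every point therefore has an interval of length less than $4\eta$. Take $\delta=\varepsilon/(8R)$.

Let $X_1=\{x:|I_x|<4\eta\}$ at the end. Using the final midpoints, the quantity
$$\mathbb E_\mu[\mathbf 1_{X_1}r_1b]+\mathbb E_\mu[\mathbf 1_{X\setminus X_1}sr_2]$$
is within $2\eta+2R\delta=3\varepsilon/4$ of $\mathbb E_\mu[sb]$. Bob announces the first term and Alice the second, each within $\varepsilon/8$. Theorem 5.1 bounds the cost of each stage by $O(d\log^2(1/\varepsilon))$. ∎

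## 6 Lower Bounds

All classes in this section are total and binary. We begin with a bound that holds for every pair.

**Theorem 6.1.** *If $S$ and $B$ both shatter a set of $m$ points, then $(1/10)$-evaluation under the uniform distribution on that set costs $\Omega(m)$ bits.*

*Proof.* By the Gilbert–Varshamov bound, there are $2^{\Omega(m)}$ labelings of the set with pairwise distances greater than $m/5$. For each labeling $\xi$, choose $s_\xi\in S$ and $b_\xi\in B$ realizing it. If $(s_\xi,b_\xi)$ and $(s_\zeta,b_\zeta)$ have the same transcript, then so does $(s_\xi,b_\zeta)$. For $\xi\neq\zeta$, one estimate would have to be within $1/10$ of both $0$ and a number greater than $1/5$. So these transcripts are all distinct. ∎

With Theorem 5.1 and [HP23], this shows that a pair of total classes is comparatively learnable if and only if it can be $(1/10)$-evaluated at a cost bounded independently of the distribution.

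### 6.1 The Squared Logarithm

**Theorem 6.2.** *There are a constant $\alpha>0$ and infinitely many integers $m$ with the following property. For every $d\ge1$, there are classes $S,B$ on $n=dm$ points with $\mathsf{VC}(S,B)=d$ for which $(\alpha/m)$-evaluation under the uniform distribution costs $\Omega(d\log^2m)$ bits. The same holds for $(\alpha/2m)$-splitting, and hence for exact splitting.*

We use the following result.

**Theorem 6.3 ([Pab26, Corollary 1.1]).** *There is a constant $a>0$ such that, for infinitely many $m$, some graph $G_m$ on $m$ vertices has this property. Covering all disjoint pairs $(C,I)$ of a clique and an independent set, by rectangles containing only disjoint pairs, requires at least $\kappa_m=2^{a\log^2m}$ rectangles.*

Say that a set $W$ *separates* $(s,b)$ if $s\subseteq W$ and $b\cap W=\emptyset$. The pairs separated by $W$ form a rectangle of disjoint pairs. Thus at least $\kappa_m$ sets are needed to separate all disjoint pairs in $G_m$.

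Let $X$ consist of $d$ copies of the vertex set of $G_m$. Let $S$ contain the sets that meet each copy in a clique, and $B$ the sets that meet each copy in an independent set. Empty intersections are allowed. A set is shattered by both classes exactly when it has at most one point per copy, so $\mathsf{VC}(S,B)=d$.

**Lemma 6.4.** *At least $(\kappa_m/3m)^d$ sets are needed to separate all disjoint pairs in $S\times B$.*

An approximate evaluation need not decide disjointness. To bridge this gap, we apply our own upper bound inside each rectangle of the protocol.

*Proof of Theorem 6.2.* Let $C$ be the constant in the last bound of Theorem 4.1. Set $\alpha=\min\{1,a/(8C)\}$ and assume $m\ge\max\{4,2/\alpha\}$.

Consider an $(\alpha/m)$-evaluation protocol of cost $\ell$. Partition $S\times B$ according to the transcript, $|s|$ and $|b|$. This gives at most $2^\ell(n+1)^2$ rectangles.

Let $S'\times B'$ be one that contains a disjoint pair. On this rectangle, the values of
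$$|s\triangle b|=|s|+|b|-2|s\cap b|$$
differ by at most $2\alpha d$. So $|s\cap b|\le\alpha d$ throughout. A set shattered by both $S'$ and $B'$ lies in some $s\cap b$, and hence
$$\mathsf{VC}(S',B')\le d':=\lfloor\alpha d\rfloor.$$

If $d'=0$, the union of the sets in $S'$ separates every pair in the rectangle. Otherwise, Theorem 4.1 gives a family of splits, one of which fits each pair. The logarithm of its size is at most
$$Cd'\log^2(2n/d')\le C\alpha d\log^2(2m/\alpha)\le\tfrac a2d\log^2m.$$
Here we used that $z\log^2(2n/z)$ is increasing for $z\le n/4$. If a split fits a disjoint pair, then $W=\{g_S=1\}\cup\{g_B=-1\}$ separates that pair.

Summing over the rectangles and applying Lemma 6.4, we obtain
$$\ell+2\log(n+1)+\tfrac a2d\log^2m\ \ge\ d\big(a\log^2m-\log(3m)\big).$$
Since $n+1\le(m+1)^d$, this gives $\ell\ge\frac a4d\log^2m$ for all sufficiently large $m$, uniformly in $d$. The statement about splitting follows from Claim 2.1. ∎

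*Proof of Lemma 6.4.* In a single copy, let $p>0$ be the largest number such that some random set separates each disjoint pair with probability at least $p$. There are at most $3^m$ disjoint pairs. By a union bound, some $\lfloor m\ln3/p\rfloor+1\le3m/p$ sets separate them all. Thus $p\le3m/\kappa_m$.

By the minimax theorem, there is a distribution $\pi$ on disjoint pairs under which every fixed set separates with probability at most $p$. Draw a pair from $\pi$ independently in each copy. Every $W\subseteq X$ separates the resulting pair with probability at most $p^d$. ∎

For a split with error $\varepsilon$, the function $f=g_S+g_B$ satisfies $\mu(f\ne s)\le\mu(b\ne s)+\varepsilon$. So for each $\mu$, a short list of functions contains a solution to comparative learning. The next corollary shows that these lists cannot be drawn from one class of finite VC dimension. Its proof adapts an argument of [AHHM21] for partial classes.

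**Corollary 6.5.** *There are total classes with $\mathsf{VC}(S,B)=1$ for which the following holds. If a total class $F$ contains, for all $s\in S$, $b\in B$ and $\mu$, a function $f$ with $\mu(f\ne s)\le\mu(b\ne s)+1/4$, then $\mathsf{VC}(F)=\infty$.*

*Proof.* In the disjoint union of the graphs $G_m$, let $S$ be the cliques and $B$ the complements of independent sets. These classes shatter exactly the cliques and the independent sets, respectively, so $\mathsf{VC}(S,B)=1$.

Suppose $\mathsf{VC}(F)=D<\infty$, and let $(C,I)$ be a disjoint pair in $G_m$. The hypotheses $s=C$ and $b=X\setminus I$ agree on $C\cup I$. By the minimax theorem, some random member of $F$ agrees with $s$ at each point of $C\cup I$ with probability at least $3/4$.

The dual class of $F$ has VC dimension less than $2^{D+1}$ [Ass83]. As in [MY16], uniform convergence for the dual class shows that a majority of $k=O(2^D)$ members of $F$ separates $(C,I)$. By the Sauer–Shelah lemma, there are at most $(m+1)^{Dk}$ such majorities on $G_m$. This contradicts Theorem 6.3 for large $m$. ∎

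### 6.2 The Number of Messages

**Theorem 6.6.** *For all integers $r\ge1$ and $K\ge2$, there are classes on $n=K^r$ points with $\mathsf{VC}(S,B)\le1$ for which exact splitting with $r$ messages, the first sent by Alice, costs at least $n^{1/r}/(4r^2)-2\lceil\log(n+1)\rceil$ bits.*

*Proof.* We encode pointer chasing and apply the standard round elimination argument [MNSW98, SV08].

In problem $P_0$, the second player holds a bit and the first player must output it. In $P_r$, the second player holds a pointer $j\in\{1,\dots,K\}$. The players also hold $K$ instances of $P_{r-1}$ with their roles exchanged. The answer is that of instance $j$. They send $r$ messages, starting with the first player, and the last receiver gives the answer.

Let $X$ be the leaves of the resulting $K$-ary tree. Each player's set consists of the leaves whose paths agree with all of that player's pointers. The holder of the leaf bits also deletes the leaves with bit $0$. Then $|s\cap b|\in\{0,1\}$ is the answer, so $\mathsf{VC}(S,B)\le1$.

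After exact splitting, the last speaker appends the size of their set and their count from Claim 2.1. The receiver learns $|s\triangle b|$ and hence $|s\cap b|$. It therefore suffices to show that a protocol of cost at most $\ell$ for $P_r$ succeeds on uniform inputs with probability at most
$$\tfrac12+r\sqrt{\ell/K}.$$

This is clear for $r=0$. For $r\ge1$, let $a_1,\dots,a_K$ be the first player's independent inputs to the subproblems, and let $Z$ be the first message. Then $\sum_jI(Z;a_j)\le\ell$.

Fix the pointer $j$. Given an instance of $P_{r-1}$, the players place it in position $j$ and draw $Z$ publicly from its marginal distribution. The first player samples the other $a_i$ conditionally on $(Z,a_j)$, or arbitrarily if that pair is impossible. The second player samples their other inputs uniformly. They then run the remaining $r-1$ messages.

By Pinsker's inequality, this simulation is within total variation distance $\sqrt{I(Z;a_j)}$ of a true execution with pointer $j$. The induction hypothesis applies after fixing the simulation's randomness. So the success probability given $j$ is at most
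$$\tfrac12+(r-1)\sqrt{\ell/K}+\sqrt{I(Z;a_j)}.$$
Averaging over $j$ and using concavity completes the induction. ∎

## A Helper Lemma

The following lemma rounds a fractional cover with no dependence on the size of the ground set. Related rounding theorems appear in [AHMW26].

**Lemma A.1.** *Let $(\Omega,\omega)$ be a finite probability space, $\mathcal A$ a family of subsets of $\Omega$, and $G$ a random subset with law $P$. Let $\rho,\lambda\in(0,1)$, and suppose that $\Pr[\omega(A\cap G)\le\rho]\ge\lambda$ for every $A\in\mathcal A$. Then there are $O(\lambda^{-2}\rho^{-3})$ sets in the support of $P$ such that every $A\in\mathcal A$ satisfies $\omega(A\cap G)\le4\sqrt\rho$ for one of them.*

*Proof.* Let $E_A$ be the event $\omega(A\cap G)\le\rho$, and put $q_A(z)=\Pr[z\in G\mid E_A]$. In $L^2(\omega)$, we have $\|q_A\|\le1$ and $\langle\mathbf 1_A,q_A\rangle\le\rho$.

We first cover the functions $q_A$. Define $T:L^2(P)\to L^2(\omega)$ by $Tw=\mathbb E[w(G)\mathbf 1_G]$. Its squared Hilbert–Schmidt norm is $\mathbb E[\omega(G)]\le1$, so its $i$-th singular value is at most $i^{-1/2}$. Also $q_A=Tw_A$, where $w_A=\mathbf 1_{E_A}/P(E_A)$ has norm at most $\lambda^{-1/2}$.

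Put $D=\lceil16/(\lambda\rho^2)\rceil$. Every $q_A$ is then within $\rho/4$ of one fixed subspace of dimension at most $D$. Choose a maximal family $q_{A_1},\dots,q_{A_N}$ with pairwise distances greater than $\rho$. Their projections onto the subspace lie in its unit ball and are more than $\rho/2$ apart. Comparing volumes gives $N\le(1+4/\rho)^D$.

Let $Z_i=\{z:q_{A_i}(z)\le\sqrt\rho\}$. Each $A$ has an index $i$ with $\|q_A-q_{A_i}\|\le\rho$. For this index, $\langle\mathbf 1_A,q_{A_i}\rangle\le2\rho$, and so
$$\omega(A\setminus Z_i)\le2\sqrt\rho.$$

On the other hand, $\mathbb E[\omega(G\cap Z_i)\mid E_{A_i}]\le\sqrt\rho$. By Markov's inequality,
$$\Pr[\omega(G\cap Z_i)\le2\sqrt\rho]\ge\lambda/2.$$
Draw $\lfloor(2/\lambda)\ln N\rfloor+1=O(\lambda^{-2}\rho^{-3})$ independent copies of $G$. With positive probability, they include such a set for every $i$. The lemma follows because $A\cap G\subseteq(A\setminus Z_i)\cup(G\cap Z_i)$. ∎
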